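\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}
\title{Every Resolvent Algorithm for Monotone Inclusions\\ Can Be Made Backward Stable under Nonsummable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each evaluation of the resolvent of a maximally monotone operator on a Hilbert space carries an arbitrary error of norm at most $\delta$. We prove that the computed values can be corrected, as they are requested, into \emph{exact} resolvent values of a single nearby strongly monotone operator. The perturbation bound depends neither on the dimension nor on the number of iterations. Hence every deterministic resolvent or splitting algorithm retains its convergence theory, including convergence of the iterates, under nonsummable errors. An explicit corrector, with a bounded number of evaluations per request, has backward error $O(\delta^{2/3}R^{1/3})$ on a ball of radius $R$, and this order is optimal. With no additional evaluations, backward error $O(R/\log(R/\delta))$ is attainable. Both results are online versions of Kirszbraun's theorem for noisy data.
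\end{abstract}

\section{Introduction and Motivations}

Let $A:\HH\rightrightarrows\HH$ be a maximally monotone operator on a real Hilbert space. Many methods for the \emph{monotone inclusion}
\begin{equation}\label{main}
0\in Ax
\end{equation}
access $A$, or the summands of $A$, through the \emph{resolvent} $J_{\gamma A}:=(I+\gamma A)^{-1}$. The prototype is the \emph{Proximal Point Algorithm} (\textbf{PPA}) $x_{k+1}=J_{\gamma A}x_k$, which tolerates summable errors \cite{Rock}. In computations, one typically obtains only a vector $y$ with
\begin{equation}\label{error}
\|y-J_{\gamma A}x\|\le\delta,
\end{equation}
where $\delta>0$ does not decrease along the iterations.

Errors of this kind have been studied one algorithm at a time. Zaslavski \cite{Zas} treated \textbf{PPA} for convex minimization. Le, Mordukhovich, and Th\'era \cite{LMT} applied \textbf{PPA} and Tseng's method to the \emph{Tikhonov regularization} $A+\epsilon I$. For \textbf{PPA} they proved that
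\begin{equation}\label{lmt}
\limsup_{k\to\infty}d(x_k,S)\le\delta(1+\gamma^{-1}\epsilon^{-1})+\rho(\epsilon a),
\end{equation}
where $S:=\zer A$, $a:=d(0,S)$, and $\rho$ is a modulus of R-continuity of $A^{-1}$ at the origin. Other particular schemes are analyzed in \cite{LV,LMT2,Lee}. Estimate \eqref{lmt} does not make the iterates converge: for $A=0$, alternating errors keep them oscillating. The paper \cite{LMT} ends by proposing to extend its approach to other important algorithms.

Our \emph{first goal} is to treat \emph{all} deterministic resolvent algorithms at once. We place a \emph{corrector} between the algorithm and the routine \eqref{error}. It answers each request before seeing the next one, and all its answers are exact values of $J_{\gamma\widehat A}$ for one maximally and strongly monotone operator $\widehat A$ close to $A$. The inexact run is then an exact run on a nearby problem, which is what \emph{backward stability} means. The difficulty is that answers cannot be withdrawn. Earlier answers may determine a later one uniquely, and this forced value must be accurate even at a point where the resolvent has never been evaluated.

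Our \emph{second goal} is to find the price of backward stability. Suppose that $A$ has a zero of norm at most $2R$, and call $\sup_{\|x\|\le R}\|J_{\gamma\widehat A}x-J_{\gamma A}x\|$ the \emph{backward error}. For small $\delta/R$ we prove the following.
\begin{itemize}
\item An explicit corrector with $\lceil64(R/\delta)^{2/3}\rceil$ evaluations per request has backward error at most $5\delta^{2/3}R^{1/3}$.
\item In infinite dimensions, no corrector with a bounded number of evaluations per request guarantees backward error $\frac1{100}\delta^{2/3}R^{1/3}$.
\item There is a corrector that evaluates the resolvent only once per request, at the requested point, and has backward error $O(R/\log(R/\delta))$.
\end{itemize}

The idea of turning inexact information into exact information about a nearby instance, online, is due to Kerger, Molinaro, Jiang, and Basu \cite{KMJB}. Their transfer theorem concerns convex minimization and relies on function values, and its error grows linearly with the number of iterations. We know of no earlier counterpart for monotone operators.

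Section~\ref{s2} collects the tools. Sections~\ref{s3} and~\ref{s4} construct the two correctors for contractions. Section~\ref{s5} applies them to monotone inclusions, Section~\ref{s6} proves the lower bound, and Section~\ref{s7} lists open questions.

\section{Preliminaries from Nonlinear Analysis}\label{s2}

We write $\ball$ for the closed unit ball of $\HH$ and fix $\gamma>0$. By Minty's theorem, $A\mapsto T_A:=2J_{\gamma A}-I$ is a bijection from the maximally monotone operators onto the nonexpansive mappings $\HH\to\HH$, and
\begin{equation}\label{minty}
\gra A=\Big\{\Big(\frac{p+T_Ap}{2},\frac{p-T_Ap}{2\gamma}\Big)\;\Big|\;p\in\HH\Big\}.
\end{equation}
By the Kirszbraun--Valentine theorem, a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. See \cite{BC} for background. As in \cite{LMT}, $A^{-1}$ is \emph{R-continuous} at $0$ with modulus $\rho$ and radius $\sigma_0>0$ if $\rho$ is increasing, $\rho(0+)=\rho(0)=0$, and $A^{-1}(v)\subset A^{-1}(0)+\rho(\|v\|)\ball$ for $\|v\|\le\sigma_0$.

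\begin{definition}
A \emph{$\delta$-oracle} for $T:\HH\to\HH$ returns, when called at $x$, some $y$ with $\|y-Tx\|\le\delta$. Its errors may depend arbitrarily on the past. A \emph{corrector} is a deterministic rule that receives \emph{requests} $x_1,x_2,\ldots$, calls the oracle finitely many times after each request, and returns the \emph{answer} $z_k$ before receiving $x_{k+1}$.
\end{definition}

\begin{definition}
A family of pairs $(x_i,z_i)$ is \emph{$h$-compatible} with $T$ if
\begin{equation}\label{comp}
\|z_i-z_j\|\le\|x_i-x_j\|,\qquad \|z_i-T\xi\|^2\le\|x_i-\xi\|^2+h^2
\end{equation}
for all $i,j$ and all $\xi\in\HH$.
\end{definition}

For $T=T_A$, the second condition says that the pairs correspond to points of an enlargement of $A$ in the sense of \cite{BIS}. The next lemma uses the known device of adding one dimension; cf.\ Kopeck\'a \cite{Kop}.

\begin{lemma}\label{ext}
Let $h>0$, and let $(x_i,z_i)$ be $h$-compatible with a nonexpansive mapping $T$. Then there is $U:\HH\to\HH$ with $Ux_i=z_i$ whose graph is $h$-compatible with $T$. In particular, $U$ is nonexpansive and $\|Ux-Tx\|\le h$ for all $x$.
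\end{lemma}
\begin{proof}
By \eqref{comp}, the assignments $(\xi,0)\mapsto T\xi$ and $(x_i,h)\mapsto z_i$ define a nonexpansive mapping on a subset of $\HH\times\mathbb R$. Take a nonexpansive extension $F$ and put $U:=F(\cdot,h)$.
\end{proof}

Throughout the paper, $\epsilon\in(0,1)$ and $\kappa:=\sqrt{1-\epsilon}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(\kappa r+e)^2\le\theta r^2+\frac{\theta e^2}{\theta-\kappa^2}\qquad\text{for }r,e\ge0,\ \theta>\kappa^2.
\end{equation}

\section{Correction by Projections}\label{s3}

Let $T:\HH\to\HH$ be $\kappa$-Lipschitz and given by a $\delta$-oracle. Put $m:=\lceil64/\epsilon\rceil$. Given the past pairs $(x_i,z_i)$ and a new request $x$, the admissible answers form the closed convex set
\[
C:=\{z\in\HH\mid\|z-z_i\|\le\|x-x_i\|\text{ for all }i\},
\]
with $C=\HH$ at the first request. The \emph{Projection Corrector} (\textbf{PC}) returns the element of $C$ if $C$ is a singleton. Otherwise it sets $u_1:=x$ and performs the following steps for $t=1,\ldots,m$.
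\begin{enumerate}
\item Call the oracle at $u_t$ to obtain $y_t$.
\item Compute the projection $p_t$ of $y_t$ onto $C$ and Lagrange multipliers $\lambda_{ti}\ge0$, vanishing on the inactive constraints, such that $y_t=p_t+\sum_i\lambda_{ti}(p_t-z_i)$.
\item Set $u_{t+1}:=x+\sum_i\lambda_{ti}(x-x_i)$ and $c_t:=1+\sum_i\lambda_{ti}$.
\end{enumerate}
The answer is $z:=\sum_tc_tp_t/\sum_tc_t$. Thus the multipliers of a projection in the range of $T$ select the next evaluation point in its domain.

\begin{theorem}\label{pc}
\textbf{PC} is well defined. For every sequence of requests, the pairs $(x_k,z_k)$ it produces are $h$-compatible with $T$, where $h:=2\delta/\sqrt\epsilon$.
\end{theorem}

\begin{proof}
Assume inductively that the past pairs are $h$-compatible, and take $U$ from Lemma~\ref{ext}. Then $Ux\in C$. If $C$ is a singleton, the answer is $Ux$ and compatibility is preserved. Otherwise, the midpoint of two distinct points of $C$ satisfies all the constraints strictly, so the multipliers exist by Slater's condition. Since $z\in C$, it remains to prove the second inequality in \eqref{comp} for $(x,z)$.

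Consider the quadratic form $q(u,v):=\|u\|^2-\|v\|^2$ on $\HH\times\HH$. Fix $\xi\in\HH$ and write
\[
Q:=(\xi,T\xi),\quad Z_i:=(x_i,z_i),\quad P_t:=(x,p_t),\quad W_t:=(u_{t+1},y_t).
\]
By construction, $W_t-P_t=\sum_i\lambda_{ti}(P_t-Z_i)$ and $\lambda_{ti}\,q(P_t-Z_i)=0$. Polarization therefore gives
\begin{equation}\label{neg}
q(W_t-P_t)=-\frac12\sum_{i,j}\lambda_{ti}\lambda_{tj}\,q(Z_i-Z_j)\le0.
\end{equation}
The point $P_t$ is the barycenter of $W_t$ and the $Z_i$ with weights $1$ and $\lambda_{ti}$. Expanding $q$ around $P_t$ yields
\[
q(W_t-Q)+\sum_i\lambda_{ti}\,q(Z_i-Q)=c_t\,q(P_t-Q)+q(W_t-P_t).
\]
Since $q(Z_i-Q)\ge-h^2$, it follows from \eqref{neg} that
\[
c_t\big(q(P_t-Q)+h^2\big)\ge q(W_t-Q)+h^2.
\]
Put $r_t:=\|u_t-\xi\|$. By \eqref{cs} with $\theta=1-\epsilon/2$,
\[
\|y_t-T\xi\|^2\le(\kappa r_t+\delta)^2\le(1-\epsilon/2)r_t^2+h^2/2.
\]
As $q(W_t-Q)=r_{t+1}^2-\|y_t-T\xi\|^2$, summing over $t$ gives
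\begin{equation}\label{sum}
\sum_{t=1}^mc_t\big(q(P_t-Q)+h^2\big)\ge-r_1^2+\frac\epsilon2\sum_{t=1}^mr_t^2+\frac{mh^2}2.
\end{equation}

To bound $r_1$, put $s_t:=\|u_t-x\|$. Using \eqref{neg}, the inclusion $Ux\in C$, and the compatibility of $(x,Ux)$, we get
\[
s_{t+1}\le\|y_t-p_t\|\le\|y_t-Ux\|\le\delta+\sqrt{s_t^2+h^2}.
\]
Since $s_1=0$, induction gives $s_{t+1}\le t\delta+h\sqrt t$. For $t\le\lceil4/\epsilon\rceil$ we thus have $s_t\le4h/\sqrt\epsilon$, and so $r_1^2\le(r_t+s_t)^2\le2r_t^2+32h^2/\epsilon$. Averaging over these $t$ gives
\[
r_1^2\le\frac\epsilon2\sum_{t=1}^mr_t^2+\frac{mh^2}2.
\]
Hence the right-hand side of \eqref{sum} is nonnegative. The function $p\mapsto q((x,p)-Q)$ is concave, so $q((x,z)-Q)\ge-h^2$, as required.
\end{proof}

\section{Correction without Additional Evaluations}\label{s4}

We now allow the oracle to be called only at the requested points. A corrector then assigns a vector to every possible history, and histories form a forest. Its existence is a convex feasibility problem, which we solve by duality. The use of quadratic forms as dual certificates for Lipschitz extension follows Ball \cite{Ball}.

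A \emph{forest} is a partially ordered set $V$ in which the predecessors of each element form a chain. For finite $V$, a \emph{tree form} is a quadratic form
\[
L(f)=\sum_{u<v}w_{uv}\|f_u-f_v\|^2,\qquad w_{uv}\ge0,
\]
acting on functions from $V$ to any Hilbert space. Its \emph{weight} is $|L|:=\sum_{u<v}w_{uv}$, and $L(f,g)$ denotes the associated bilinear form. For a measure $\nu$ on $V$, write $|\nu|:=\sum_u\nu_u$, $\langle f,g\rangle_\nu:=\sum_u\nu_u\langle f_u,g_u\rangle$, and $\|f\|_\nu^2:=\langle f,f\rangle_\nu$.

The next lemma constructs smoothing operators by Gaussian elimination along the forest.

\begin{lemma}\label{smooth}
Fix a tree form $L$ on a finite forest $V$. To every strictly positive measure $\nu$ one can assign a real $V\times V$ matrix $\pi_\nu$ so that the following hold.
\begin{itemize}
\item[\rm(i)] $L(f-\pi_\nu f)+\|f-\pi_\nu f\|_\nu^2\le L(f)$. In particular, $L(\pi_\nu f)\le4L(f)$.
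\item[\rm(ii)] There is a tree form $M$ with $|M|\le|\nu|$ and $\|f-\pi_\nu f\|_\nu^2\le M(f)\le5L(f)$ for all $f$.
\item[\rm(iii)] If $\Phi$ is a convex combination of $\pi_{\nu_1},\ldots,\pi_{\nu_n}$, then $f\mapsto L(\Phi f)$ is a tree form of weight at most $\frac12\max_j|\nu_j|$.
\item[\rm(iv)] Given $x:V\to\HH$, $\ell>L(x)$, and $\tau\in(0,1]$, there is a measure $\nu[\tau]\ge\nu$ with $|\nu[\tau]|\le76\tau^{-4}|\nu|$ such that
\[
|L(\pi_\nu x,g)|\le\tau\sqrt{2\ell}\,\big(L(g)+\|g\|_{\nu[\tau]}^2\big)^{1/2}\quad\text{for all }g:V\to\HH.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $E:=L+\|\cdot\|_\nu^2$. For $a\in V$, let $\varphi_a$ be the unique minimizer of $E$ among real functions that are supported in $\{u\ge a\}$ and equal $1$ at $a$. Then $\varphi_a\ge0$, since taking absolute values does not increase $E$. Moreover, $\varphi_a$ is $E$-orthogonal to all functions supported in $\{u>a\}$. If $a$ and $b$ are incomparable, then no point of $\{u\ge a\}$ is comparable with a point of $\{u\ge b\}$. Hence $(\varphi_a)$ is an $E$-orthogonal basis.

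Define
\[
d_a:=E(\varphi_a),\quad c_a:=E(\varphi_a,1)=\langle\varphi_a,1\rangle_\nu,\quad \psi_a:=\frac{c_a}{d_a}\varphi_a,\quad\alpha_a:=\frac{c_a^2}{d_a},\quad\pi_\nu f:=\sum_a\psi_af_a.
\]
Expanding the constant $1$ in the basis gives $\sum_a\psi_a=1$ and $\sum_a\alpha_a=|\nu|$. Note also that $\alpha_a=E(\psi_a)=\langle\psi_a,1\rangle_\nu$.

For $j<a$, put $p_{aj}:=-E(\varphi_a,1_{\{j\}})/d_a$, which is nonnegative because $\varphi_a\ge0$ and $\varphi_a(j)=0$. Then $E(\varphi_a,f)=d_a(f_a-\sum_{j<a}p_{aj}f_j)$, that is,
\begin{equation}\label{coef}
E(\varphi_a,f)=c_af_a+d_ab_a(f),\qquad b_a(f):=\sum_{j<a}p_{aj}(f_a-f_j).
\end{equation}
Consequently,
\begin{equation}\label{rem}
f-\pi_\nu f=\sum_a\varphi_ab_a(f),\qquad E(f-\pi_\nu f)=\sum_ad_a\|b_a(f)\|^2.
\end{equation}
With $F_u:=\|f_u\|^2$, Parseval's identity and \eqref{coef} give
\begin{align*}
E(f)&=\sum_a\big(\alpha_aF_a+2c_a\langle f_a,b_a(f)\rangle+d_a\|b_a(f)\|^2\big),\\
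\|f\|_\nu^2=E(1,F)&=\sum_a\big(\alpha_aF_a+c_ab_a(F)\big).
\end{align*}
Subtracting, we obtain the key identity
\begin{equation}\label{key}
L(f)=\sum_ad_a\|b_a(f)\|^2+N(f),\qquad N(f):=\sum_{j<a}c_ap_{aj}\|f_a-f_j\|^2.
\end{equation}

(i) This follows from \eqref{rem} and \eqref{key}.

(ii) The form $M(f):=\sum_{u,a}\nu_u\psi_a(u)\|f_u-f_a\|^2$ is a tree form of weight at most $|\nu|$. Since $\sum_a\alpha_a\|f_a\|^2=E(\pi_\nu f)$, expanding the squares gives $M(f)=\|f-\pi_\nu f\|_\nu^2+L(\pi_\nu f)$. Now apply (i).

(iii) Let $\psi_a^i$ correspond to $\nu_i$. If $a<b$, then $\psi_b^j$ is supported in $\{u>a\}$, so
\[
L(\psi_a^i,\psi_b^j)=-\langle\psi_a^i,\psi_b^j\rangle_{\nu_i}\le0.
\]
For incomparable $a,b$, the left-hand side is zero. Write $\Phi f=\sum_a\chi_af_a$, where $\chi_a$ is the given convex combination of the $\psi_a^j$. Since $\sum_a\chi_a=1$,
\[
L(\Phi f)=\sum_{a<b}\big(-L(\chi_a,\chi_b)\big)\|f_a-f_b\|^2.
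\]
This is a tree form of weight $\frac12\sum_aL(\chi_a)$. The bound follows from convexity and $\sum_aL(\psi_a^j)\le|\nu_j|$.

(iv) Put $s:=\frac13\tau^2\sqrt{\ell/|\nu|}$. The Gaussian kernel is positive semidefinite, so there are vectors $f_u$ with $\langle f_u,f_v\rangle=s^2\exp(-\|x_u-x_v\|^2/(2s^2))$. They have norm $s$ and satisfy
\[
\tfrac34\min\{\|x_u-x_v\|^2,s^2\}\le\|f_u-f_v\|^2\le\|x_u-x_v\|^2.
\]
Since their norms are equal, \eqref{key} and the Cauchy--Schwarz inequality give $N(f)=2\sum_ac_a\langle f_a,b_a(f)\rangle\le2s\sqrt{|\nu|\ell}$. Split $N=N_1+N_2$, where $N_1$ collects the pairs with $\|x_a-x_j\|\le s$. Then
\[
N_1(x)+s^2|N_2|\le\tfrac43N(f)\le\tau^2\ell.
\]
As $N_1\le L$, we get $|N_1(x,g)|\le\tau\sqrt{\ell L(g)}$. We also get $|N_2|\le9\tau^{-2}|\nu|$, and therefore $N_2(g)\le\|g\|_{\beta_0}^2$ for all $g$, where $\beta_0$ is a measure of mass $4|N_2|\le36\tau^{-2}|\nu|$.

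Combining \eqref{coef}, \eqref{rem}, and the bilinear version of \eqref{key} yields
\[
L(\pi_\nu x,g)=N_1(x,g)+N_2(x,g)-\sum_ac_a\langle b_a(x),g_a\rangle+\langle x-\pi_\nu x,g\rangle_\nu.
\]
Put $\beta:=\beta_0+\alpha+\nu$, so that $|\beta|\le38\tau^{-2}|\nu|$. The sum of the last three terms has absolute value at most
\[
\Big(N_2(x)+\sum_ad_a\|b_a(x)\|^2+\|x-\pi_\nu x\|_\nu^2\Big)^{1/2}\|g\|_\beta\le\sqrt{2\ell}\,\|g\|_\beta.
\]
The measure $\nu[\tau]:=2\tau^{-2}\beta$ has the required properties.
\end{proof}

A single operator $\pi_\nu$ may increase $L$ by a constant factor, which would destroy nonexpansiveness. We remove this loss by averaging over scales.

\begin{lemma}\label{forest}
Let $V$ be any forest, let $e>0$, and let $x,y:V\to\HH$ satisfy $\|y_u-y_v\|^2\le\|x_u-x_v\|^2+e^2$ for $u<v$. For each integer $n\ge1$ there is $z:V\to\HH$ such that
\[
\|z_u-z_v\|^2\le\Big(1+\frac{33}n\Big)\|x_u-x_v\|^2\ \text{ for }u<v,\qquad\|z_u-y_u\|\le40^ne\ \text{ for }u\in V.
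\]
\end{lemma}

\begin{proof}
The constraints define closed subsets of a product of weakly compact balls. By Tychonoff's theorem, we may assume that $V$ is finite. By the minimax theorem, applied to these finitely many convex constraints, it suffices to show that
\begin{equation}\label{dual}
\inf_z\big\{L(z)+\|z-y\|_\mu^2\big\}\le\Big(1+\frac{33}n\Big)L(x)+40^{2n}e^2|\mu|
\end{equation}
for every tree form $L$ and every measure $\mu$. Increasing $\mu$ by an arbitrarily small amount, we may take it strictly positive. Fix $\ell>L(x)$.

Using Lemma~\ref{smooth}(iv), define $\nu_1:=n\mu$ and $\nu_k:=\sum_{i<k}\nu_i[2^{i-k}]$ for $2\le k\le n$. Then $\nu_k\ge n\mu$ and $|\nu_k|\le76\sum_{i<k}16^{k-i}|\nu_i|$. Since $1232=16\cdot77$, induction gives $|\nu_k|\le1232^{k-1}n|\mu|$. For $\xi_k:=\pi_{\nu_k}x$, parts (i) and (iv) of that lemma imply
\begin{equation}\label{orth}
L(\xi_k)\le4\ell,\qquad|L(\xi_i,x-\xi_k)|\le\sqrt2\,2^{i-k}\ell\quad\text{for }i<k.
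\end{equation}

We average with the linear weights familiar from the Frank--Wolfe method. Put $G_k:=\sum_{i\le k}i\xi_i$ and $t_k:=k(k+1)/2$. For $k\ge2$, \eqref{orth} gives
\[
L(G_k)\le L(G_{k-1})+2kL(G_{k-1},x)+7k^2\ell\le\frac{t_k}{t_{k-1}}L(G_{k-1})+kt_{k-1}\ell+7k^2\ell.
\]
Hence $L(G_k)/t_k\le L(G_{k-1})/t_{k-1}+(k+14)\ell$. Summing, we find that $\Phi:=t_n^{-1}\sum_{k\le n}k\pi_{\nu_k}$ satisfies $L(\Phi x)\le(1+28/n)\ell$.

By hypothesis, $L'(y)\le L'(x)+e^2|L'|$ for every tree form $L'$. Applying this to the forms in Lemma~\ref{smooth}(iii) and (ii), and using $\nu_k\ge n\mu$, we obtain
\[
L(\Phi y)\le\Big(1+\frac{28}n\Big)\ell+\frac{e^2}2\max_k|\nu_k|,\qquad\|y-\Phi y\|_\mu^2\le\frac{5\ell+e^2\max_k|\nu_k|}n.
\]
Since $(n/2+1)1232^{n-1}\le40^{2n}$, taking $z=\Phi y$ and letting $\ell\downarrow L(x)$ proves \eqref{dual}.
\end{proof}

\begin{theorem}\label{one}
There is a corrector, depending only on $\epsilon$ and $\delta$, that calls the oracle once per request, at the requested point, and has the following property. For every $\kappa$-Lipschitz $T$ given by a $\delta$-oracle, the pairs $(x_k,z_k)$ it produces are $h$-compatible with $T$, where $h:=\delta\exp(250/\epsilon)$.
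\end{theorem}

\begin{proof}
Let $V$ be the set of all finite sequences $((x_1,y_1),\ldots,(x_k,y_k))$ with $\|y_i-y_j\|\le\kappa\|x_i-x_j\|+2\delta$, ordered by extension. It is a forest containing every possible history of requests and oracle outputs. Let $(x_u,y_u)$ be the last pair of $u\in V$. By \eqref{cs},
\[
\|y_u-y_v\|^2\le(1-\epsilon/2)\|x_u-x_v\|^2+8\delta^2/\epsilon\quad\text{for }u<v.
\]
Apply Lemma~\ref{forest} to $\sqrt{1-\epsilon/2}\,x$ and $y$ with $n:=\lceil66/\epsilon\rceil$, and let the corrector answer $z_u$ after history $u$. The first condition in \eqref{comp} holds because $(1+33/n)(1-\epsilon/2)\le1$. Along any run, $\|z_k-Tx_k\|\le K:=4\cdot40^n\delta/\sqrt\epsilon$. Thus \eqref{cs} with $\theta=1$ gives
\[
\|z_k-T\xi\|^2\le(\kappa\|x_k-\xi\|+K)^2\le\|x_k-\xi\|^2+K^2/\epsilon.
\]
Finally, $K/\sqrt\epsilon\le h$, since $40^n\le\exp(248/\epsilon)$ and $4/\epsilon\le\exp(2/\epsilon)$.
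\end{proof}

\section{Convergence of Corrected Algorithms}\label{s5}

As in \cite{LMT}, regularization supplies the contraction that we need. Put
\[
\eta:=\begin{cases}2\delta/\sqrt\epsilon&\text{if $\lceil64/\epsilon\rceil$ evaluations per request are allowed},\\ \delta\exp(250/\epsilon)&\text{if one evaluation per request is allowed}.\end{cases}
\]

\begin{theorem}\label{back}
In each of these two cases there is a corrector with the following property. For every maximally monotone $A$, every $\delta$-oracle for $J_{\gamma A}$, and every finite or infinite sequence of requests $(x_k)$, the answers equal $J_{\gamma\widehat A}x_k$, where $\widehat A:\HH\to\HH$ is Lipschitz continuous, maximally monotone, $\frac\epsilon{4\gamma}$-strongly monotone, and satisfies
\begin{equation}\label{be}
\|J_{\gamma\widehat A}x-J_{\gamma A}x\|\le\frac\epsilon2\|T_Ax\|+\eta\qquad\text{for all }x\in\HH.
\end{equation}
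\end{theorem}

\begin{proof}
The given oracle yields a $2\delta$-oracle for the $\kappa$-Lipschitz mapping $\kappa T_A$. Apply Theorem~\ref{pc} or Theorem~\ref{one} to obtain $z_k$, and answer $(x_k+\kappa z_k)/2$. Lemma~\ref{ext}, applied to the whole sequence, gives a nonexpansive $U$ with $Ux_k=z_k$ and $\|Ux-\kappa T_Ax\|\le2\eta$. Define $\widehat A$ by $T_{\widehat A}:=\kappa U$. Then the answers are $J_{\gamma\widehat A}x_k$, and $\|T_{\widehat A}x-T_Ax\|\le\epsilon\|T_Ax\|+2\eta$, which is \eqref{be}.

The mapping $I+\kappa U$ is a bijection with Lipschitz inverse. By \eqref{minty}, $\widehat A$ is therefore single-valued, everywhere defined, and Lipschitz. For points $(u,v),(u',v')$ of its graph with parameters $p,p'$,
\[
4\gamma\langle u-u',v-v'\rangle=\|p-p'\|^2-\kappa^2\|Up-Up'\|^2\ge\epsilon\|p-p'\|^2\ge\epsilon\|u-u'\|^2.\qedhere
\]
\end{proof}

If $A$ has a zero in $2R\ball$, then $\|T_Ax\|\le5R$ on $R\ball$. The choices $\epsilon=(\delta/R)^{2/3}$ and $\epsilon=500/\log(R/\delta)$, respectively, give the two upper bounds announced in the introduction.

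We now consider the \emph{composite inclusion}
\begin{equation}\label{sumprob}
0\in A_1x+\cdots+A_nx
\end{equation}
with maximally monotone $A_i$. Let $\widetilde x$ belong to its solution set $S$, choose $\widetilde v_i\in A_i\widetilde x$ with $\sum_i\widetilde v_i=0$, and put
\[
a:=\Big(\frac1n\sum_i\|\widetilde x-\gamma\widetilde v_i\|^2\Big)^{1/2},\qquad\Delta:=\frac32\epsilon a+3\eta.
\]

\begin{theorem}\label{transfer}
Take any deterministic algorithm that accesses the $A_i$ only through $J_{\gamma A_i}$, and run it with $\delta$-oracles corrected as in Theorem~\ref{back}. Then the run coincides with its exact run on the resulting operators $\widehat A_i$, whose sum has a unique zero $\widehat x$. In particular, if the exact algorithm converges weakly or strongly to a solution of every solvable problem \eqref{sumprob}, then the corrected iterates converge to $\widehat x$ in the same sense. Moreover, there are $(u_i,v_i)\in\gra A_i$ with
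\begin{equation}\label{res}
\frac1n\sum_i\|u_i-\widehat x\|^2\le\Delta^2,\qquad\Big\|\sum_iv_i\Big\|\le\frac{n\Delta}\gamma.
\end{equation}
If $(\sum_iA_i)^{-1}$ is R-continuous at $0$ and the argument of $\rho$ below is at most $\sigma_0$, then
\[
d(\widehat x,S)\le\begin{cases}\Delta+\rho(\Delta/\gamma)&\text{if }n=1,\\ 2\Delta+\rho\big(2\Delta(\gamma^{-1}+L)\big)&\text{if $n=2$ and $A_2:\HH\to\HH$ is $L$-Lipschitz}.\end{cases}
\]
\end{theorem}

\begin{proof}
The two runs coincide by induction on the number of requests. The sum of the $\widehat A_i$ is Lipschitz and strongly monotone on $\HH$, so it has a unique zero $\widehat x$. Put
\[
\widehat p_i:=\widehat x+\gamma\widehat A_i\widehat x,\quad\widetilde p_i:=\widetilde x+\gamma\widetilde v_i,\quad r_i:=\|\widehat p_i-\widetilde p_i\|,\quad e_i:=\epsilon\|\widetilde x-\gamma\widetilde v_i\|+2\eta.
\]
Since $T_{A_i}\widetilde p_i=\widetilde x-\gamma\widetilde v_i$, estimate \eqref{be} gives $\|T_{\widehat A_i}\widehat p_i-T_{A_i}\widetilde p_i\|\le\kappa r_i+e_i$. By \eqref{cs} with $\theta=\kappa$,
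\[
0=4\gamma\sum_i\langle\widehat x-\widetilde x,\widehat A_i\widehat x-\widetilde v_i\rangle\ge\sum_i\big(r_i^2-(\kappa r_i+e_i)^2\big)\ge\sum_i\Big((1-\kappa)r_i^2-\frac{e_i^2}{1-\kappa}\Big).
\]
As $1-\kappa\ge\epsilon/2$, we get $\epsilon^2\sum_ir_i^2\le4\sum_ie_i^2$. Also, $\sum_ie_i^2\le n(\epsilon a+2\eta)^2$.

Let $u_i:=J_{\gamma A_i}\widehat p_i$ and $v_i:=(\widehat p_i-u_i)/\gamma$. Since $\widehat x=J_{\gamma\widehat A_i}\widehat p_i$, estimate \eqref{be} gives $2\|u_i-\widehat x\|\le e_i+\epsilon r_i$. This proves the first inequality in \eqref{res}. The second follows from $\gamma\sum_iv_i=\sum_i(\widehat x-u_i)$. For $n=1$, apply R-continuity to $u_1\in A_1^{-1}(v_1)$. For $n=2$, apply it to $u_1\in(A_1+A_2)^{-1}(v_1+A_2u_1)$, using $\|u_1-\widehat x\|+\|u_2-\widehat x\|\le2\Delta$.
\end{proof}

\begin{remark}
We comment on the scope of these results.

\textbf{(i)} Theorem~\ref{transfer} covers \textbf{PPA} and the Douglas--Rachford method, together with their relaxed, inertial, anchored, and safeguarded variants. Their rate estimates hold unchanged for the operators $\widehat A_i$. Since these operators depend on the run, the theorem makes no claim about probabilistic guarantees of randomized methods.

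\textbf{(ii)} For linear $\rho$, the best choice of $\epsilon$ in \eqref{lmt} gives accuracy $O(\delta^{1/2})$. With \textbf{PC}, the iterates converge to a point at distance $O(\delta^{2/3})$ from $S$. If only one point with a small residual is wanted, a dedicated method does better: the dual Halpern iteration reaches residual $O(R/k+\delta\log k)$ in $k$ steps \cite{Lee}. Theorem~\ref{lower} below shows that backward stability is a strictly harder requirement.

\textbf{(iii)} \emph{Forward steps} can be corrected too. If $B$ is $\beta$-cocoercive and given by a $\delta$-oracle, apply the proof of Theorem~\ref{back} to the nonexpansive mapping $I-2\beta B$. This yields exact values of a $\beta$-cocoercive $\widehat B$ with $\|\widehat Bx-Bx\|\le\frac\epsilon{2\beta}\|x-2\beta Bx\|+\eta$. If $B$ is only monotone and $L$-Lipschitz, as in \cite[Section~4]{LMT}, and $\gamma L\le1/2$, then finitely many inexact steps $u\leftarrow x-\gamma Bu$ give a $3\gamma\delta$-oracle for $J_{\gamma B}$. Theorem~\ref{transfer} then applies with $n=2$.

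\textbf{(iv)} The correctors store all past pairs, and their own operations are assumed to be exact. The corrector of Theorem~\ref{one} is not explicit, and its constants have no practical value.
\end{remark}

\section{Optimality of the Backward Error}\label{s6}

The order attained by \textbf{PC} cannot be improved by any fixed number of evaluations per request, even one that depends on $R/\delta$.

\begin{theorem}\label{lower}
Let $\HH$ be infinite-dimensional, $R\ge10^6\delta$, and $m\in\mathbb N$. For every corrector making at most $m$ calls per request, there are a maximally monotone $A$ with a zero in $2R\ball$, a $\delta$-oracle for $J_{\gamma A}$, and finitely many requests in $R\ball$ such that one of the following occurs:
\begin{itemize}
\item the answers are not values of the resolvent of any maximally monotone operator;
\item some answer differs from the corresponding value of $J_{\gamma A}$ by more than $\frac1{100}\delta^{2/3}R^{1/3}$.
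\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
\omega:=\frac{\delta^{2/3}R^{1/3}}{50},\quad k:=\Big\lceil\frac{120\,\omega}\delta\Big\rceil,\quad\sigma:=\frac R{5k},\quad d:=\frac\sigma{40},\quad K:=\sqrt{\delta d}.
\]
Then $\omega\ge2\delta$ and $k\le121\omega/\delta$. Hence $K^2\ge\delta^2R/(24200\,\omega)>4\omega^2$, and in particular $d\ge\delta$. Choose an integer $s$ with $km(0.95)^s<1$, and identify $\mathbb R^s$ with a subspace of $\HH$.

Request all $(10k)^s$ points of the grid
\[
G:=\frac\sigma{\sqrt s}\{-5k+1,\ldots,5k\}^s\subset R\ball,
\]
and let the oracle return its argument, which is exact for $A=0$. Let $W$ be the set of the at most $m(10k)^s$ points where it is called. Write the answer to a request $x$ as $(x+z(x))/2$. We may assume that $z$ is nonexpansive on $G$ and that $\|z(x)-x\|\le\omega$ there, since otherwise $A=0$ proves the theorem.

We first find grid segments containing points far from $W$. Choose $b\in\{-4k+1,\ldots,4k\}^s$ and $v\in\{-1,1\}^s$ uniformly and independently, and put $g_t:=\sigma(b+tv)/\sqrt s$. Then $g_0,\ldots,g_k\in G$. For fixed $j\in\{0,\ldots,k-1\}$, the coordinates $X_i$ of $b+(j+\frac14)v$ are independent, and each is uniform on $16k$ points of $\frac14+\frac12\mathbb Z$. Comparing a sum with an integral gives
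\[
\mathbb E\exp\big(-400(X_i-t)^2\big)\le\frac{1+\sqrt\pi/10}{16k}\qquad\text{for all }t\in\mathbb R.
\]
By Markov's inequality, for every $w\in\HH$,
\[
\mathbb P\big(\|g_{j+1/4}-w\|<d\big)\le\Big(\frac{\exp(1/4)(1+\sqrt\pi/10)}{16k}\Big)^s\le\Big(\frac{0.95}{10k}\Big)^s.
\]
A union bound over $j$ and $w\in W$ yields $b,v$ for which every $g_{j+1/4}$ is at distance at least $d$ from $W$.

Since $\|z(g_k)-z(g_0)\|\ge k\sigma-2\omega$, there is $j$ with $D:=\|z(g_{j+1})-z(g_j)\|\ge\sigma-2\omega/k$. Put $c:=g_{j+1/4}$ and $\bar z:=\frac34z(g_j)+\frac14z(g_{j+1})$. Every nonexpansive extension of $z$ to $c$ satisfies
\begin{equation}\label{pin}
\|z(c)-\bar z\|^2\le\frac34\Big(\frac\sigma4\Big)^2+\frac14\Big(\frac{3\sigma}4\Big)^2-\frac3{16}D^2=\frac3{16}(\sigma^2-D^2)\le\frac{3\sigma\omega}{4k}\le\frac{K^2}4.
\end{equation}

Take a unit vector $e$ orthogonal to $\mathbb R^s$, $W$, and $z(G)$. Define
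\[
Tw:=w-\delta\frac{w-c}{\|w-c\|}\quad(w\in W),\qquad Tc:=c+Ke,\qquad T(c+Ke):=c+Ke.
\]
On $W$ this mapping is nonexpansive, since it subtracts from $w$ the projection of $w-c$ onto $\delta\ball$. For $w\in W$ and $r:=\|w-c\|\ge d\ge\delta$,
\[
\|Tw-(c+Ke)\|^2=(r-\delta)^2+\delta d\le r^2\le\|w-(c+Ke)\|^2.
\]
Thus $T$ is nonexpansive on its domain, and it extends to $T_A$ for some maximally monotone $A$. This operator has the zero $c+Ke\in2R\ball$. All the oracle outputs so far are valid for $A$, because $\|J_{\gamma A}w-w\|=\delta/2$ on $W$.

Finally, request $c$, and let the oracle be exact for $A$ from now on. If the answers are values of a resolvent, then \eqref{pin} gives $\langle z(c),e\rangle\le K/2$, whereas $\langle T_Ac,e\rangle=K$. The last answer is therefore at distance at least $K/4>\omega/2$ from $J_{\gamma A}c$.
\end{proof}

\section{Concluding Remarks and Future Research}\label{s7}

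Bounded nonsummable errors in a resolvent can be exchanged, online, for one small perturbation of the operator. After this exchange, a deterministic algorithm needs no separate error analysis. With a bounded number of evaluations per request, the optimal dimension-free size of the perturbation has order $\delta^{2/3}R^{1/3}$.

Two questions remain open. For one evaluation per request, our bounds leave a gap between $\delta^{2/3}R^{1/3}$ and $R/\log(R/\delta)$, and an explicit corrector would be desirable. We also do not know whether forward evaluations of a monotone $L$-Lipschitz operator can be corrected into values of a nearby monotone $O(L)$-Lipschitz operator. That would extend the transfer to methods of Tseng type with stepsizes of the usual order.

\end{document}
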